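# Exponential Solution Paths for Gradient-Based Variable Selection with a Single Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized variable selection is tuned by following a solution path. The known examples of exponentially long paths for the LASSO and the support vector machine use a growing number of predictors. This article shows that one predictor suffices for the gradient-based classifier of Kang and Shin (2021). For the Gaussian kernel with the logistic or squared hinge loss, we construct $n$ observations on the real line and two bandwidths such that the predictor leaves and re-enters the model at least $2^{\lfloor (n-10)/6\rfloor}$ times. On the corresponding grid, the sequential strong rule discards it wrongly at every second step. An upper bound shows that the worst case for a single predictor is $2^{\Theta(n)}$ under the squared hinge loss, whereas the least squares loss allows at most $2n+2$ changes. The same technique gives a one-dimensional Gaussian-kernel support vector machine with exponentially many sets of support vectors along its path.

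## 1 Introduction

A penalized variable selection method produces one model for each value of a tuning parameter $\lambda$. In practice, one decreases $\lambda$ along a grid and uses each solution to screen the predictors for the next. The efficiency of this procedure depends on how regularly the selected set changes.

The worst case is well studied for linear methods. Mairal and Yu (2012) proved that the longest LASSO path with $p$ predictors has $(3^p+1)/2$ segments. For the support vector machine (SVM), Hastie et al. (2004) observed paths of length roughly linear in the sample size $n$. Gärtner, Jaggi and Maria (2012) then constructed $n=2p+2$ points in $\mathbb R^p$ with $\Omega(2^p)$ sets of support vectors. In both exponential examples, the dimension is proportional to $n$. As for screening, Tibshirani et al. (2012) introduced the sequential strong rule, gave a LASSO example in which it fails, and found such failures to be rare.

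For nonlinear models, variables can be selected by estimating the gradient in a reproducing kernel Hilbert space (Mukherjee and Wu, 2006; Ye and Xie, 2012; Yang, Lv and Wang, 2016). Kang and Shin (2021) developed a group-LASSO method of this kind for binary classification and tuned it with the strong rule. Unlike its regression counterpart, their method estimates the classifier together with its gradient, and the same $\lambda$ penalizes both.

In this article, we show how much this feature can cost. If the classifier were held fixed, a single predictor would change its status at most once along the path. When it is estimated under the least squares loss, there are at most $2n+2$ changes. Under either of the two losses used by Kang and Shin, a suitable sample and suitable bandwidths produce $2^{\Omega(n)}$ changes. For the squared hinge loss, we prove a matching bound of $2^{O(n)}$. We also obtain an exponentially long path for the standard Gaussian-kernel SVM on the line. To our knowledge, these are the first exponential lower bounds for regularization paths of Gaussian-kernel classifiers with one-dimensional data.

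As in Klee and Minty (1972) and Mairal and Yu (2012), our construction repeatedly enlarges a problem so as to multiply the length of its path. The difficulty is that the design matrix cannot be chosen freely, since it is determined by $n$ locations on a line. We use the total positivity of the Gaussian kernel. In a block of points, it makes the sign of the response of the right end to a perturbation at the left end depend only on the parity of the number of support points. Thus a block that gains one support point folds the signal passing through it, and a row of such blocks folds it repeatedly.

Section 2 recalls the estimator and the strong rule. Section 3 states the lower and upper bounds, and Section 4 treats the SVM. Section 5 discusses the limits of the results. All proofs of the theorems are in the Appendix.

## 2 Gradient learning with a single predictor

### 2.1 The Estimator

Let $(x_i,y_i)\in\mathbb R\times\{-1,1\}$ for $i=1,\dots,n$. The kernel and the smoothing weight are
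$$K(x,u)=e^{-(x-u)^2/2\sigma^2},\qquad \omega_s(t)=s^{-3}e^{-t^2/2s^2}.$$
Write $\mathbf k(x)=(K(x,x_1),\dots,K(x,x_n))^\top$, $f=\alpha_0^\top\mathbf k$ and $g=\alpha_1^\top\mathbf k$. Let $L\ge0$ be a convex differentiable loss, and let $\theta_0,\theta_1>0$. For $p=1$, the estimator of Kang and Shin (2021) minimizes
$$
\frac1{n^2}\sum_{i,j=1}^n\omega_s(x_i-x_j)\,L\big(y_i\{f(x_j)+g(x_j)(x_i-x_j)\}\big)
+\lambda\Big(\frac{\theta_0}2\|\alpha_0\|^2+\theta_1\|\alpha_1\|\Big),\tag{1}
$$
where $\|\cdot\|$ is the Euclidean norm.

Let $\tilde f_\lambda=\tilde\alpha_0^\top\mathbf k$ be the *null fit*, that is, the unique minimizer of (1) subject to $\alpha_1=0$. Define
$$
\tilde C(\lambda)=\frac1{n^2}\sum_{i,j}\omega_s(x_i-x_j)\,y_iL'\big(y_i\tilde f_\lambda(x_j)\big)(x_i-x_j)\,\mathbf k(x_j),
\qquad Q(\lambda)=\frac{\|\tilde C(\lambda)\|}{\theta_1\lambda}.\tag{2}
$$
The vector $\tilde C(\lambda)$ is the gradient of the loss term with respect to $\alpha_1$ at the null fit. By the Karush–Kuhn–Tucker (KKT) conditions, $(\tilde\alpha_0,0)$ minimizes (1) exactly when $Q(\lambda)\le1$. By convexity, it is the only minimizer when $Q(\lambda)<1$. When $Q(\lambda)>1$, every minimizer has $g\not\equiv0$.

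**Definition 1.** The predictor is *selected* at $\lambda$ if $Q(\lambda)>1$, and *dropped* otherwise. The *number of switches* $\mathcal N$ is the supremum of those $N$ for which the two states alternate along some sequence $\lambda_0>\dots>\lambda_N>0$.

### 2.2 The Sequential Strong Rule

Let $C(\lambda)$ be the gradient of the loss term with respect to $\alpha_1$ at a minimizer of (1). It equals $\tilde C(\lambda)$ when $Q(\lambda)<1$. Given a slope constant $c\ge0$, the strong rule discards the predictor at $\lambda_i$ if
$$\|C(\lambda_{i-1})\|<\theta_1\{\lambda_i-c(\lambda_{i-1}-\lambda_i)\}.\tag{3}$$

Kang and Shin (2021, Section 3.2) take $c=1$ and argue that (3) forces $\hat\alpha_1(\lambda_i)=0$. Their argument uses the bound $\|C(\lambda)-C(\lambda')\|\le\theta_1|\lambda-\lambda'|$, which does not follow from the KKT conditions. Their algorithm also checks those conditions and refits after a violation. A wrong discard therefore affects its cost but not its output.

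## 3 Worst-Case Analysis

Our lower bound requires two conditions on the loss.

- **A1.** The loss $L\ge0$ is convex, nonincreasing and differentiable. It is twice continuously differentiable near $0$, and $L''(0)>0$.
- **A2.** There is a sequence of positive numbers $M$ along which $0<L(M)\to0$ and
$$\frac{L(tM)}{L(M)}\to\infty\quad(0<t<1),\qquad \frac{L(tM)}{L(M)}\to0\quad(t>1).$$

Assumption A1 implies $L'(0)<0<L(0)$. Assumption A2 is a form of the margin-maximizing condition of Rosset, Zhu and Hastie (2003). Both hold for the logistic loss $\log(1+e^{-m})$ and the exponential loss $e^{-m}$, with $M\to\infty$. They also hold for the squared hinge loss $[1-m]_+^2$, with $M\uparrow1$.

**Theorem 1.** Suppose that A1 and A2 hold. Let $n\ge10$, $\nu=\lfloor(n-10)/6\rfloor$, $\theta_0,\theta_1>0$ and $0<\varepsilon<1$. There exist distinct points $x_1,\dots,x_n\in\mathbb R$, labels $y_i$, bandwidths $s,\sigma>0$, and a grid
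$$\lambda_0>\lambda_1>\dots>\lambda_{2^{\nu+1}}\ge(1-\varepsilon)\lambda_0$$
such that
$$Q(\lambda_i)>1/\varepsilon\quad\text{for even }i,\qquad Q(\lambda_i)<\varepsilon\quad\text{for odd }i.\tag{4}$$
In particular, $\mathcal N\ge2^{\nu+1}$. The inequalities persist under sufficiently small changes of the points and the bandwidths.

The switches in Theorem 1 are not near-ties in the KKT conditions. The ratio $Q$ moves between arbitrarily small and arbitrarily large values while $\lambda$ changes by an arbitrarily small proportion. Consequently, no choice of the slope constant repairs the strong rule.

**Corollary 2.** Under A1 and A2, for every $c\ge0$ and $n\ge10$, there are a sample, bandwidths and a grid with $2^{\nu+1}$ steps on which rule (3) wrongly discards the predictor at every second step.

Indeed, take $\varepsilon<1/(c+2)$ in Theorem 1. For even $i\ge2$, the right side of (3) is at least $\theta_1\lambda_{i-1}\{1-(c+1)\varepsilon\}$, while the left side is less than $\varepsilon\theta_1\lambda_{i-1}$. This frequency is the largest possible. A predictor selected at $\lambda_{i-1}$ has $\|C(\lambda_{i-1})\|=\theta_1\lambda_{i-1}$, so two consecutive steps cannot both fail.

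We next bound the number of switches from above.

**Theorem 3.** For every sample of size $n$ with a single predictor, and for all $s,\sigma,\theta_0,\theta_1>0$:

1. $\mathcal N\le2n+2$ for the least squares loss $(1-m)^2$;
2. $\mathcal N\le(2n+2)3^n$ for the squared hinge loss;
3. $\mathcal N\le2^{n(n-1)/2+2n+1}(4n+3)^n$ for the logistic loss.

Thus, replacing $(1-m)^2$ by $[1-m]_+^2$ raises the worst case from $O(n)$ to $2^{\Theta(n)}$.

## 4 Application to the Support Vector Machine

The folding argument also applies to the standard SVM with an unpenalized offset,
$$\min_{f\in\mathcal H_K,\ b\in\mathbb R}\ \sum_{i=1}^n\big[1-y_i\{f(x_i)+b\}\big]_++\frac\lambda2\|f\|_{\mathcal H_K}^2,\tag{5}$$
where $\mathcal H_K$ is the reproducing kernel Hilbert space of $K$. For distinct points, the optimal $f=\sum_ir_iK(\cdot,x_i)$ and its coefficients are unique. The support vectors are the points with $r_i\ne0$.

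**Theorem 4.** For every $\sigma>0$ and every integer $\nu\ge0$, there are $n=6\nu+4$ distinct points on the line, labeled by $y_i=\operatorname{sign}(x_i)$, for which (5) has at least $2^\nu$ different sets of support vectors as $\lambda$ varies.

The base of the exponential is smaller than in Gärtner, Jaggi and Maria (2012), who use the linear kernel. In return, the dimension of the data falls from $n/2-1$ to one, and the classes are separated by a single threshold.

## 5 Conclusion

We have shown that a procedure listing every change of the model selected by (1) needs exponentially many steps in the worst case, even with one predictor. We have also shown that the KKT check after the strong rule cannot be omitted, whatever slope constant is used.

These are worst-case statements. Our examples have $s$ much smaller than $\sigma$ and use widely separated scales, and we do not bound the precision needed to write them down. The oscillations of the fitted functions are small, although those of $Q$ are large. The results therefore do not exclude short approximate paths, and they do not concern selection consistency along a prescribed sequence $\lambda_n$.

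For the squared hinge loss, the best base of the exponential lies between $2^{1/6}$ and $3$. For the logistic loss, the gap between $2^{\Omega(n)}$ and $2^{O(n^2)}$ remains open. So does the case $s=\sigma$, which Kang and Shin use in their simulations.

## Appendix

### A.1 Proof of Theorem 1

We first construct an oscillating hard-margin problem and then realize it as a limit of null fits. Set $\sigma=1$ until the last step, and let $J=[1-\varepsilon,1]$.

We use the strict total positivity of the Gaussian kernel (Karlin, 1968): $\det\{K(u_i,v_j)\}>0$ whenever $u_1<\dots<u_r$ and $v_1<\dots<v_r$.

A continuous function $u$ on $J$ *crosses $N$ times* if there are a level $\ell$ and points $\tau_0<\dots<\tau_N$ in $J$ at which $u-\ell$ is nonzero and alternates in sign. This property survives small uniform perturbations and nonconstant affine transformations of $u$.

A *fold* is a continuous function $V$ with $V(0)=0$ that has one strict sign on $\mathbb R\setminus\{0\}$. If $u$ crosses the level $\ell$ $N$ times, then $V(u-\ell)$ crosses $2N$ times. Indeed, it has one strict sign at the points $\tau_i$ and a zero between each consecutive pair.

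#### The hard-margin problem

A *configuration* consists of points $0=x_1=x_2<x_3\le\dots\le x_m$ with labels in $\{-1,0,1\}$. Coincident points must have label $0$. A *site* is a distinct location $z$ among the points, and $y_z$ is its label. For $\tau\in J$ and $\phi=a^\top\mathbf k$, consider
$$
\min_{a\in\mathbb R^m}\ \tfrac12\|a\|^2-\tau\phi'(0)
\quad\text{subject to}\quad
\phi(z)=0\ \text{ if }y_z=0,\qquad y_z\phi(z)\ge1\ \text{ if }y_z\ne0.\tag{6}
$$
The vectors $\mathbf k(z)$ for distinct sites are linearly independent. Hence (6) has a unique solution $a(\tau)$, with function $\phi_\tau$, and
$$a(\tau)=\tau\mathbf k'(0)+\sum_zr_z\mathbf k(z),\qquad \mathbf k'(0)_j=x_je^{-x_j^2/2}.\tag{7}$$
The multiplier $r_z$ vanishes when its constraint is slack.

By duality, $r$ minimizes the strictly convex quadratic
$$\tfrac12\Big\|\tau\mathbf k'(0)+\sum_zr_z\mathbf k(z)\Big\|^2-\sum_zy_zr_z$$
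over the fixed cone $\{r:y_zr_z\ge0\text{ for all }z\}$. Such a minimizer is continuous in the coefficients of the quadratic.

We call the following consequence *decoupling*. Suppose that a configuration splits into parts whose shapes converge and whose mutual distances tend to infinity. Then $a$ and $r$ converge, uniformly on $J$, to the solutions and multipliers of the separate parts. Only the part containing the origin retains a linear term.

#### The folding step

Subscripts by index sets denote submatrices and subvectors, and $e_i$ is the $i$th coordinate vector.

**Lemma 5.** Let $S$ be a finite index set with $1\in S$ and $2\notin S$, and put $S'=S\cup\{2\}$. Let $G(q)$ be a positive definite matrix and $v(q)$ a vector, both indexed by $S'$ and continuous in a real parameter $q$. Fix $y_S$ and $q_*$, and define
$$\kappa(q)=G_{2S}G_{SS}^{-1}y_S-1,\qquad T_A=v_A^\top G_{AA}^{-1}e_1\big|_{q=q_*}\quad(A=S,S').$$
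Suppose that $\kappa$ takes both signs in every neighborhood of $q_*$, and that $T_ST_{S'}<0$.

Then, for every $\ell$, there are a fold $V$, constants $c_\delta$, and parameters $q_\delta\to q_*$ as $\delta\downarrow0$, with the following property. Suppose that $q=q_\delta$, that $u$ is bounded, that $h=\delta\{u(\tau)e_1+o(1)\}$, and that $\rho$ satisfies
$$(G\rho+h)_S=y_S,\qquad \min\{\rho_2,\ (G\rho+h)_2-1\}=0.\tag{8}$$
Then
$$v^\top\rho=c_\delta+\delta\{V(u(\tau)-\ell)+o(1)\}.$$
Both $o(1)$ terms are understood uniformly in $\tau$.

*Proof.* Put
$$\Delta=G_{22}-G_{2S}G_{SS}^{-1}G_{S2}>0,\qquad \gamma=G_{2S}G_{SS}^{-1}e_1,\qquad \beta=v_2-v_S^\top G_{SS}^{-1}G_{S2}.$$
Eliminating $\rho_S$ from (8) gives
$$\rho_2=\Delta^{-1}\big[G_{2S}G_{SS}^{-1}h_S-h_2-\kappa(q)\big]_+,\qquad
v^\top\rho=v_S^\top G_{SS}^{-1}(y_S-h_S)+\beta\rho_2.\tag{9}$$
From now on, evaluate $\Delta,\gamma,\beta$ at $q_*$. Block inversion gives $T_{S'}=T_S-\beta\gamma/\Delta$, so $\gamma\ne0$. By the intermediate value theorem, we can choose $q_\delta\to q_*$ with $\kappa(q_\delta)=\delta\gamma\ell$ for all small $\delta$. Then (9) yields the stated expansion with
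$$c_\delta=v_S^\top G_{SS}^{-1}y_S\big|_{q=q_\delta}-\delta T_S\ell,\qquad V(t)=-T_St+\frac\beta\Delta[\gamma t]_+.$$
The slopes of $V$ on the two half-lines are $-T_S$ and $-T_{S'}$. They have opposite signs, so $V$ is a fold. ∎

#### A block of six points

For $0<q<1$, a *$q$-triple* consists of three equally spaced points with spacing $\sqrt{2\log(1/q)}$. Its kernel matrix and the square of that matrix are
$$
U_q=\begin{pmatrix}1&q&q^4\\q&1&q\\q^4&q&1\end{pmatrix},\qquad
U_q^2=\begin{pmatrix}1+q^2+q^8&2q+q^5&q^2+2q^4\\2q+q^5&1+2q^2&2q+q^5\\q^2+2q^4&2q+q^5&1+q^2+q^8\end{pmatrix}.
$$
A *block* is a $q$-triple with labels $(1,1,1)$, followed after a gap $D$ by a $0.9$-triple with labels $(-1,1,1)$. Number its points $1,\dots,6$ from the left, and let $\mathbf K$ be their kernel matrix. Set
$$G=\mathbf K^2,\qquad v=\mathbf Ke_6,\qquad S=\{1,3,4,5\},\qquad \rho^0_S=G_{SS}^{-1}y_S.$$

**Lemma 6.** There are $D>0$ and $q_*\in(1/4,1/2)$ such that the restrictions of $G$ and $v$ to $S'$ satisfy the hypotheses of Lemma 5. Moreover, at $q=q_*$, we have $y_i\rho_i^0>0$ for all $i\in S$ and $G_{6S}\rho_S^0>1$.

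*Proof.* As $D\to\infty$, $G$ tends to $\operatorname{diag}(U_q^2,U_{0.9}^2)$, uniformly for $q\in[1/4,1/2]$. In this limit,
$$\rho_1^0=\rho_3^0=\frac1{1+2q^2+2q^4+q^8},\qquad \kappa(q)=\frac{4q+2q^5}{1+2q^2+2q^4+q^8}-1.$$
In particular, $\kappa(1/4)<0<\kappa(1/2)$. For the second triple, the limiting entries are
$$G_{44}=2.24046721,\quad G_{55}=2.62,\quad G_{45}=G_{56}=2.39049,\quad G_{46}=2.1222.$$
They give $\rho_4^0\in(-33,-32)$, $\rho_5^0\in(29,30)$ and $G_{6S}\rho_S^0\in(2.8,2.9)$.

Fix $D$ so large that $\kappa(1/4)<0<\kappa(1/2)$, and that $y_i\rho_i^0>0$ and $G_{6S}\rho_S^0>1$ throughout $[1/4,1/2]$. Since $\kappa$ is analytic, it has a zero $q_*$ at which it changes sign.

It remains to prove $T_ST_{S'}<0$. Let $A$ be $S$ or $S'$. By Cramer's rule, $T_A\det G_{AA}$ is the determinant of $G_{AA}$ with its first row replaced by $v_A^\top$. This matrix equals $Z\mathbf K_{\cdot A}$, where $Z$ has first row $e_6^\top$, followed by the rows of $\mathbf K$ indexed by $A\setminus\{1\}$. Apply the Cauchy–Binet formula and expand each minor of $Z$ along its first row:
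$$T_A\det G_{AA}=(-1)^{|A|+1}\sum_{I\ni6,\ |I|=|A|}\det\mathbf K_{A\setminus\{1\},\,I\setminus\{6\}}\ \det\mathbf K_{IA}.$$
Every summand is positive by total positivity. Therefore $T_A$ has sign $(-1)^{|A|+1}$, and $T_ST_{S'}<0$. ∎

At $q=q_*$, the KKT conditions show that the isolated block has multipliers $\rho_S^0$ on $S$ and zero elsewhere. Its sixth constraint is slack.

#### Iterating the fold

**Lemma 7.** For every $\nu\ge0$, there is a configuration with $m=6\nu+5$ points such that:

1. the last point has label $1$, and its constraint is slack for all $\tau\in J$;
2. the last coefficient $a_m(\tau)$ crosses $2^\nu$ times.

*Proof.* For $\nu=0$, take the two points at the origin and a $0.9$-triple with labels $(-1,1,1)$ starting at $R$. By decoupling and the computation in Lemma 6, for large $R$ the constraints at $x_3,x_4$ are tight and the one at $x_5$ is slack throughout $J$. Hence $a(\tau)$ is affine with slope $P\mathbf k'(0)$, where $P$ is the orthogonal projection onto $\{\mathbf k(0),\mathbf k(x_3),\mathbf k(x_4)\}^\perp$.

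As $R\to\infty$, we have $\mathbf k'(0)=Re^{-R^2/2}\{e_3+o(1)\}$. Also, $P$ tends to the projection onto the span of
$$(1,-1,0,0,0)\quad\text{and}\quad(0,0,q^2,-q-q^3,1),\qquad q=0.9.$$
The limit of $P_{53}$ is positive. Thus, for large $R$, $a_5$ is nonconstant and crosses once.

Now fix a configuration of $m$ points with property 1, and suppose that its last coefficient $u(\tau)$ crosses a level $\ell$ $N$ times. Put $\delta=e^{-R^2/2}$. Append a block starting at $x_m+R$, with the parameter $q_\delta$ from Lemma 5, and let $R\to\infty$. Denote the coefficients and multipliers of the new block by $b$ and $\rho$.

By decoupling, all coefficients and multipliers stay bounded, and the coefficient at $x_m$ is $u(\tau)+o(1)$. For large $R$ and all $\tau\in J$, decoupling also gives the following.

- The constraint at $x_m$ is slack, so $r_{x_m}=0$.
- The block constraints in $S$ have nonzero multipliers, so they are tight.
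- The sixth block constraint is slack, so $\rho_6=0$.

The kernel value between $x_m$ and the first new point is $\delta$. Every other kernel value between an old and a new point is $o(\delta)$, as is every new entry of $\mathbf k'(0)$. Since $r_{x_m}=0$, equation (7) gives
$$b=\mathbf K\rho+o(\delta).$$
The vector of values of $\phi_\tau$ on the block is therefore
$$\mathbf Kb+\delta\{u(\tau)e_1+o(1)\}=G\rho+\delta\{u(\tau)e_1+o(1)\}.$$
Thus (8) holds, and Lemma 5 yields
$$b_6=v^\top\rho+o(\delta)=c_\delta+\delta\{V(u(\tau)-\ell)+o(1)\}$$
uniformly on $J$. For large $R$, the new last coefficient $b_6$ crosses $2N$ times. This completes the induction. ∎

**Lemma 8.** For $n\ge10$ and $\nu=\lfloor(n-10)/6\rfloor$, there is a configuration of $n$ points with the following properties. Its only points with label $0$ are two at the origin and four at a site $z$. There are $\tau_0<\dots<\tau_{2^{\nu+1}}$ in $J$ such that $\phi_{\tau_i}'(z)\ne0$ for even $i$ and $\phi_{\tau_i}'(z)=0$ for odd $i$.

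*Proof.* Start from Lemma 7, with last coefficient $u$ and level $\ell$. By moving the level slightly, we may assume $\ell\ne0$. Add four points with label $0$ at $z=x_m+R$, and one point with label $\operatorname{sign}(\ell)$ at $z+R'$. Here $R'>1$ solves
$$R'e^{-R'^2/2}=|\ell|\,Re^{-R^2/2}.$$
As $R\to\infty$, also $R'\to\infty$. By decoupling, the coefficient at $x_m$ tends to $u(\tau)$, and the coefficient at $z+R'$ tends to $\operatorname{sign}(\ell)$. The points at $z$ contribute nothing to the derivative at $z$. Hence, uniformly on $J$,
$$\phi_\tau'(z)=\sum_ja_j(x_j-z)K(z,x_j)=Re^{-R^2/2}\{\ell-u(\tau)+o(1)\}.$$
For large $R$, this function has strictly alternating signs at $2^\nu+1$ values of $\tau$.

So far we have used $6\nu+10$ points. Add any remaining points one at a time, with label $1$, far enough to the right to preserve these signs. The intermediate value theorem then supplies the zeros. ∎

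#### Passing to the loss $L$

Fix the configuration of Lemma 8, and let $I$ index its points with nonzero labels. For small $\eta,s>0$, form a sample as follows.

- Keep $(x_j,y_j)$ for $j\in I$.
- Replace the two points at the origin by $(0,-1)$ and $(\eta,1)$.
- Replace the four points at $z$ by $(z,\pm1)$ and $(z+s,\pm1)$.

Write $\Phi(t)=L(t)+L(-t)$, $W=4(1+e^{-1/2})$ and $\mu=n^2s^3\theta_0\lambda$. Set $\alpha_1=0$ in (1) and multiply by $n^2s^3$. As $s\to0$ with $\eta$ and $\mu$ fixed, this objective converges locally uniformly to
$$
L(-f(0))+L(f(\eta))+W\Phi(f(z))+\sum_{j\in I}L(y_jf(x_j))+\frac\mu2\|\alpha_0\|^2.\tag{10}
$$
In (10), $f=\alpha_0^\top\mathbf k_\eta$, where $\mathbf k_\eta$ is the kernel vector of the configuration with its second point moved to $\eta$. By strong convexity, the coefficients of the null fit converge to the minimizer of (10).

**Lemma 9.** Fix $\tau\in J$. Along the sequence in A2, set
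$$\eta=\frac{L(M)}{M|L'(0)|},\qquad \mu=\frac{L(M)}{\tau M^2}.\tag{11}$$
Write the minimizer of (10) as $Ma_M$, with function $f_M$. Then $a_M\to a(\tau)$ and $f_M(z)\to0$.

*Proof.* Since $L(M)\to0<L(0)$, the numbers $M$ stay away from zero. Hence $\eta\to0$, and
$$\mathbf k_\eta\to\mathbf k,\qquad d_\eta:=\{\mathbf k_\eta(\eta)-\mathbf k_\eta(0)\}/\eta\to\mathbf k'(0).$$
Let $B(t)=L(t)-L(0)-L'(0)t$. By A1, $B$ is convex, is positive away from $0$, and is $O(t^2)$ near $0$.

Substitute $\alpha_0=Ma$ in (10), subtract $(2+2W)L(0)$, and multiply by $\tau/L(M)$. With $f=Ma^\top\mathbf k_\eta$, the result is
$$F_M(a)=\tfrac12\|a\|^2-\tau a^\top d_\eta+\frac{\tau}{L(M)}E_M(a),$$
where
$$E_M(a)=B(-f(0))+B(f(\eta))+W\{B(f(z))+B(-f(z))\}+\sum_{j\in I}L(y_jf(x_j)).$$
Every term of $E_M$ is nonnegative. Let $F$ denote the objective in (6).

For an upper bound, fix $t>1$. Let $\bar a_M$ be the orthogonal projection of $ta(\tau)$ onto $\{\mathbf k_\eta(0),\mathbf k_\eta(z)\}^\perp$. Since $\mathbf k(0)$ and $\mathbf k(z)$ are independent and orthogonal to $a(\tau)$, we have $\bar a_M\to ta(\tau)$.

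The corresponding $f$ satisfies $f(0)=f(z)=0$ and $f(\eta)=O(M\eta)=O(L(M))$. Eventually, it also satisfies $y_jf(x_j)\ge M(1+t)/2$ for all $j\in I$. By A2, $E_M(\bar a_M)=o(L(M))$, so $F_M(\bar a_M)\to F(ta(\tau))$. Letting $t\downarrow1$ gives
$$\limsup F_M(a_M)\le F(a(\tau)).\tag{12}$$

It follows that $a_M$ is bounded and $E_M(a_M)=O(L(M))$. In particular, $f_M(0)\to0$ and $f_M(z)\to0$. Thus every limit point $a$ of $a_M$ satisfies the equality constraints in (6).

It also satisfies the inequalities. Otherwise, along a subsequence, $y_jf_M(x_j)\le tM$ for some $j\in I$ and some $t\in(0,1)$. This gives $E_M(a_M)\ge L(tM)$, which is not $O(L(M))$ by A2.

Finally, (12) and $E_M\ge0$ give $F(a)\le F(a(\tau))$. By uniqueness, $a=a(\tau)$. ∎

*Proof of Theorem 1.* Use the values $\tau_i$ from Lemma 8, with $\eta$ and $\mu$ given by (11). The sample does not depend on $\tau$. The tuning parameters
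$$\lambda_i=\frac{L(M)}{n^2s^3\theta_0M^2\tau_i}$$
are decreasing, and the last is at least $(1-\varepsilon)\lambda_0$.

By Lemma 9, we can take $M$ so far along its sequence that $\Phi$ is twice continuously differentiable near $f_M(z)$ for each $\tau_i$. Keep $M$ fixed and let $s\to0$.

In (2), pairs with $x_i=x_j$ contribute zero. Among the other pairs, all except those joining $z$ and $z+s$ have weights that vanish faster than any power of $s$. With $H_s(x)=\Phi'(\tilde f_\lambda(x))\mathbf k(x)$, where $\mathbf k$ is the kernel vector of the sample, we obtain
$$n^2s^3\tilde C(\lambda)=2e^{-1/2}s\{H_s(z)-H_s(z+s)\}+o(s^2).$$
The coefficients and centers of the null fit converge, so $H_s'$ converges uniformly near $z$. Consequently,
$$s^{-2}Q(\lambda_i)\longrightarrow\frac{2e^{-1/2}\theta_0M^3}{\theta_1L(M)}\ \tau_i\|\Psi_{M,i}\|,\tag{13}$$
where, with $f_M$ computed at $\tau_i$,
$$\Psi_{M,i}=M^{-1}\big\{\Phi''(f_M(z))f_M'(z)\mathbf k_\eta(z)+\Phi'(f_M(z))\mathbf k_\eta'(z)\big\}.$$

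Since $\Phi'(0)=0$, Lemma 9 gives
$$\Psi_{M,i}\to2L''(0)\,\phi_{\tau_i}'(z)\,\mathbf k(z)$$
along the sequence in A2, where $\mathbf k$ now refers to the configuration. By Lemma 8, this limit is nonzero for even $i$ and zero for odd $i$. The fraction in (13) does not depend on $i$. We can therefore choose first $M$ and then $s$ so that
$$\max_{i\text{ odd}}Q(\lambda_i)<\varepsilon^2\min_{i\text{ even}}Q(\lambda_i).$$

Now multiply the points and both bandwidths by a number $\zeta>0$, and divide each $\lambda_i$ by $\zeta^3$. The coefficients of the null fit are unchanged, and each $Q(\lambda_i)$ is multiplied by $\zeta$. A suitable $\zeta$ gives (4).

By strong convexity of the null problem, each $Q(\lambda_i)$ is continuous in the points and the bandwidths. Hence (4) holds on an open set, in which the points can be chosen distinct. ∎

### A.2 Proof of Theorem 3

Take an alternating sequence $\lambda_0>\dots>\lambda_N$. Choose $t>1$ below the values of $Q$ at all its selected points. Since $Q$ is continuous, the equation
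$$\|\tilde C(\lambda)\|^2-t^2\theta_1^2\lambda^2=0\tag{14}$$
has at least $N$ positive solutions. We bound their number for each loss.

*Least squares loss.* Here $\tilde\alpha_0=(H+\lambda\theta_0I_n)^{-1}w$ for a fixed positive semidefinite matrix $H$ and a fixed vector $w$. Also, $\tilde C$ is a fixed affine function of $\tilde\alpha_0$. Multiplying (14) by $\det(H+\lambda\theta_0I_n)^2$ gives a polynomial of degree exactly $2n+2$.

*Squared hinge loss.* For each $j$, record whether $\tilde f_\lambda(x_j)$ lies in $(-\infty,-1]$, $(-1,1)$ or $[1,\infty)$. This pattern determines the pairs $(i,j)$ for which $L'(y_i\tilde f_\lambda(x_j))\ne0$. The stationarity equation and the vector (2) are then those of the least squares loss restricted to these pairs. Each of the $3^n$ patterns thus accounts for at most $2n+2$ solutions.

*Logistic loss.* We use the following theorem of Khovanskii (1991, Chapter I). Consider $m$ equations in $m$ real unknowns. Suppose that they are polynomials of degrees $d_1,\dots,d_m$ in the unknowns and in $k$ exponentials of linear forms of the unknowns. Then the number of solutions with nonsingular Jacobian is at most
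$$2^{k(k-1)/2}\,d_1\cdots d_m\,(1+d_1+\dots+d_m)^k.$$

By the implicit function theorem, $Q^2$ is smooth. By Sard's theorem, we may choose $t^2$ to be a regular value of it. Introduce unknowns $\pi_j$ through
$$\pi_j\big(1+e^{\alpha_0^\top\mathbf k(x_j)}\big)=1,\qquad j=1,\dots,n.$$
Then $y_iL'(y_if(x_j))=(1-y_i)/2-\pi_j$. These $n$ equations, the $n$ stationarity equations of the null fit, and (14) form a system in $(\pi,\alpha_0,\lambda)$ with $m=2n+1$, $k=n$ and degrees at most two.

At each solution with $\lambda>0$, eliminate $\pi$, $\alpha_0$ and $\lambda$ from the Jacobian in turn. The successive pivots are a positive diagonal matrix, the positive definite Hessian of the null problem, and $\theta_1^2\lambda^2(Q^2)'(\lambda)\ne0$. The Jacobian is therefore nonsingular, and Khovanskii's theorem gives the stated bound. ∎

### A.3 Proof of Theorem 4

By scaling, assume $\sigma=1$. Let $J=[1/2,1]$ and $\psi(x)=xe^{-x^2/2}$. For $0<x_1<\dots<x_m$, take the sites $z=\pm x_j$ with labels $y_z=\operatorname{sign}(z)$. Consider the conditions
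$$f=\tau\psi+\sum_zr_zK(\cdot,z),\qquad \min\{y_zr_z,\ y_zf(z)-1\}=0\quad\text{for all sites }z.\tag{15}$$
They characterize the minimizer of the strictly convex quadratic
$$\tfrac12\sum_{z,z'}r_zr_{z'}K(z,z')+\sum_z\{\tau\psi(z)-y_z\}r_z$$
over the cone $\{r:y_zr_z\ge0\text{ for all }z\}$. Thus $r$ is unique and decoupling applies. Since $\psi$ is odd, uniqueness gives $r_{-z}=-r_z$.

We first show by induction that, with $m=3\nu+1$, the function $u(\tau)=r_{x_m}$ can be made to cross $2^\nu$ times. For $\nu=0$, take $x_1=1$. Then $u(\tau)=(1-\tau e^{-1/2})/(1-e^{-2})$, which crosses once.

For the induction step, apply Lemma 5 with $G=U_q$, $v=e_3$, $S=\{1,3\}$ and $y_S=(1,1)^\top$. The analytic function $\kappa(q)=2q/(1+q^4)-1$ changes sign at some $q_*\in(1/2,3/4)$. At that point,
$$T_S=-\frac{q_*^4}{1-q_*^8}<0,\qquad T_{S'}=\frac{q_*^2-q_*^4}{\det U_{q_*}}>0.$$

Let $\ell$ be the level crossed by $u$, and put $\delta=e^{-R^2/2}$. Append a $q_\delta$-triple starting at $x_m+R$, together with its mirror image. As $R\to\infty$, the multipliers $\rho$ of the right triple tend to $(1,0,1)^\top/(1+q_*^4)$. Its outer constraints are therefore tight for large $R$. The values of $f$ on this triple are
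$$U_{q_\delta}\rho+\delta\{u(\tau)e_1+o(1)\}.$$
By Lemma 5, the new last multiplier $\rho_3$ crosses twice as many times as $u$ for large $R$. This completes the induction.

Next, replace $\psi$ in (15) by the odd function
$$\psi_\eta=\{K(\cdot,\eta)-K(\cdot,-\eta)\}/(2\eta).$$
As $\eta\to0$, it converges to $\psi$ uniformly together with its derivative. The crossings therefore persist for small $\eta$. Add the observations $(\eta,1)$ and $(-\eta,-1)$, so that $n=6\nu+4$, and put $\lambda=2\eta/\tau$.

The function $f$ in (15) is now a kernel expansion over the sample, with coefficients $\pm1/\lambda$ at $\pm\eta$. Its coefficients sum to zero. For small $\eta$ and all $\tau\in J$, the other coefficients are less than $1/\lambda$ in absolute value. Moreover, $|f(\pm\eta)|<1$, because $f$ is odd and its derivative is uniformly bounded. Together with (15), these are the KKT conditions of (5) with $b=0$. Hence $f$ is the SVM solution.

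Finally, fix a set of support vectors. On the values of $\tau\in J$ with that support, (15) determines $r$ as an affine function of $\tau$. The remaining conditions are linear inequalities, so these values form an interval. Thus $J$ is partitioned into intervals, one for each set of support vectors, and the continuous function $r_{x_m}$ is affine on each. Since it crosses $2^\nu$ times, there are at least $2^\nu$ such intervals. ∎
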